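# The Convergence Rate of Shuffled AdaGrad Can Be Proved from One Scalar Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Zhou, Xu, Wang and Li proved an $\tilde O(T^{-1/2})$ bound on the gradient norm of SHAdaGrad, a full-matrix AdaGrad with random shuffling, after $T$ epochs on a non-convex finite sum. We give a short, self-contained proof of their theorem. It tracks one scalar, the sum over epochs of the largest eigenvalue of the Gram matrix of the mini-batch gradients. A descent inequality bounds this sum from above, and the algorithm's acceptance test bounds it from below. Three of the six original constants become zero, and the other three improve by a factor of at least $7\sqrt d$. The proof also shows that the hypotheses of the theorem can hold for only boundedly many epochs. When the acceptance test is removed, the same descent inequality still gives the rate, and the hypotheses can then hold for all time.

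## 1 Introduction

Many training problems take the form

$$
\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{k=1}^n f_k(x), \tag{1}
$$

with smooth components $f_k$ that need not be convex. They are commonly solved by an adaptive gradient method that visits the components in a shuffled order. Huang et al. [1] studied this combination through SHAdaGrad, a variant of full-matrix AdaGrad [2]. Their main result, Theorem 5.1 of [1], bounds the expected gradient norm by $\tilde O(T^{-1/2})$, provided that the mini-batch gradients of each epoch form a well-conditioned matrix.

Their proof seeks a per-epoch decrease that is linear in the gradient norm. It splits the descent error into several matrix-weighted terms, compares the preconditioner with its increment over one epoch, and analyzes that increment by a singular value decomposition. It then transfers the estimate to the true gradient, treating the first epoch separately.

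We show that these steps can be dropped. The condition number assumption prevents the gradients of an epoch from cancelling, so large gradients force $f$ to decrease. The algorithm accepts a shuffle only when its gradients are large. Since $f$ is bounded below, this gives an inequality for $\sqrt T$, and the theorem follows by rearranging it. Our contributions are the following.

- We prove Theorem 5.1 of [1] under its stated hypotheses, with smaller constants that do not depend on $d$. The proof consists of two lemmas and two classical facts, all proved here.
- We show that the right-hand side of that theorem never falls below the assumed gradient bound while the hypotheses hold. We also obtain a version without the acceptance test that does not have this limitation.

## 2 Related Work

**Analysis of SHAdaGrad.** The closest work is [1], which contains the only proof of the theorem that we know. From it we keep the idea of comparing an epoch with one step along the averaged gradient, using the last preconditioner of the epoch. Our estimate of the change in the preconditioner parallels its Lemma C.1. Our Lemma 4.2 is the deterministic part of its Lemma C.4, which we reprove. Table 1 compares the two proofs. A later manuscript [3], which we know only from its abstract, announces the same rate for two AdaGrad variants and introduces a consistency condition.

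**Analysis of AdaGrad under growth conditions.** Comparing the square root of the accumulated squared gradients with their logarithm is an established technique. See Ward, Wu and Bottou [4] and Wang et al. [5] for AdaGrad-Norm, and Besançon and Le [6] for deterministic full-matrix AdaGrad. Conditions that bound the component gradients by their mean appear in Solodov [7] and in Schmidt and Le Roux [8]. Wang et al. obtain a fast rate for AdaGrad-Norm under such a *strong growth* condition, and they also treat reshuffled coordinate-wise AdaGrad. These results do not cover SHAdaGrad. Our observation is that the additional assumption of [1] implies a growth condition along the trajectory, so the same technique applies.

*Table 1. The two proofs. The last row takes $m=\Gamma=n$ and the largest allowed step size.*

| | Huang et al. [1] | This paper |
|---|---|---|
| Auxiliary statements | 12 | 4 |
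| Descent bound linear in the gradient norm | needed | not needed |
| Separate estimates for the first epoch | needed | not needed |
| Range of $\Gamma$ covered by the proof | $m\le\Gamma\le n$ | $\Gamma\ge m$ |
| Bound on the gradient norm | $\tilde O(\sqrt{n^3d/T})$ | $\tilde O(\sqrt{n^3/T})$ |

## 3 Notation and Preliminaries

This section recalls the setting of [1]. Vectors carry the Euclidean norm and matrices the operator norm.

**Notation of random shuffling.** Epoch $t$ uses an ordered partition $\mathbb B_1^t,\dots,\mathbb B_m^t$ of $\{1,\dots,n\}$ into batches of equal size. We write $f_{\mathbb B}$ for the mean of the $f_k$ over $k\in\mathbb B$, so that $f=\frac1m\sum_i f_{\mathbb B_i^t}$. The iterates of the epoch are $x_1^t,\dots,x_{m+1}^t$, and $x_1^{t+1}=x_{m+1}^t$. SHAdaGrad reshuffles until the partition passes the *acceptance test*

$$
\sum_{i=1}^m\|\nabla f_{\mathbb B_i^t}(x_1^t)\|^2\ \ge\ \frac{c_\sigma^2m^2}{8n}=2mb^2,
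\qquad\text{where } b:=\frac{c_\sigma}{4}\sqrt{\frac mn}. \tag{2}
$$

**Notation of the method.** Let $g_{i,t}=\nabla f_{\mathbb B_i^t}(x_i^t)$ and $\mathbf H_t=[g_{1,t},\dots,g_{m,t}]\in\mathbb R^{d\times m}$. With sums running over all gradients $g$ received up to and including $g_{i,t}$, the update is

$$
\delta_{i,t}=\sum\|g\|^2,\qquad
\mathbf G_{i,t}=\sum gg^\top+\frac{\delta_{i,t}}{\Gamma}\mathbf I,\qquad
x_{i+1}^t=x_i^t-\eta\,\mathbf G_{i,t}^{-1/2}g_{i,t}. \tag{3}
$$

As in [1], $\mathbb E_\tau$ averages over an epoch $\tau\in\{1,\dots,T\}$ drawn with probability proportional to $\tau^{-1/2}$.

**Main assumptions.** Both assumptions are those of [1]. The constants $L,G,c_\sigma$ are positive.

**Assumption 1.** For all $k$ and all $x,y\in\mathbb R^d$:

1. $\Delta:=f(x_1^1)-\inf f<\infty$;
2. $\|\nabla f_k(x)-\nabla f_k(y)\|\le L\|x-y\|$;
3. $\frac1n\sum_j\|\nabla f_j(x)-\nabla f(x)\|^2\ge c_\sigma^2$;
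4. $\|\nabla f_k(x)\|\le G$.

**Assumption 2.** For $t=1,\dots,T$, the matrix $\mathbf H_t$ has full column rank, and
$$\lambda_{\max}(\mathbf H_t^\top\mathbf H_t)\le c_\kappa\,\lambda_{\min}(\mathbf H_t^\top\mathbf H_t).$$

Item 3 is a lower bound, as printed in [1]. We use it only for the termination and cost of the reshuffling loop. We do not need the further requirement $d\gg m$ of [1]. Full column rank gives $\delta_{1,1}>0$, so every $\mathbf G_{i,t}$ is positive definite.

## 4 Core Idea: Accumulated Gradient Energy

Define the energy of an epoch and the accumulated energy by

$$
\lambda_t=\lambda_{\max}(\mathbf H_t^\top\mathbf H_t),\qquad \Lambda_T=\sum_{t=1}^T\lambda_t .
$$

The proof answers two questions.

1. How large can $\Lambda_T$ be, given that $f$ is bounded below?
2. How large must $\Lambda_T$ be, given that every partition passes the test?

### 4.1 Descent Bounds the Energy from Above

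Let $s_t=\frac1m\sum_i g_{i,t}$ and $S_t=\sum_i\|g_{i,t}\|^2$. By Assumption 2, the eigenvalues of $\mathbf H_t^\top\mathbf H_t$ lie in $[\lambda_t/c_\kappa,\lambda_t]$. Taking its Rayleigh quotients at the all-ones vector and at the first coordinate vector, and then its trace, gives

$$
\frac{\lambda_t}{c_\kappa}\le m\|s_t\|^2\le\lambda_t,\qquad
\|g_{1,t}\|^2\ge\frac{\lambda_t}{c_\kappa},\qquad
S_t\le m\lambda_t. \tag{4}
$$

The first inequality is the growth condition. It makes epoch $t$ lower $f$ by a multiple of $\lambda_t/\sqrt{\Lambda_T}$, up to an error. These decreases add up to a multiple of $\sqrt{\Lambda_T}$, while the errors add up to a logarithm.

**Lemma 4.1.** *Suppose that items 1, 2 and 4 of Assumption 1 and Assumption 2 hold, and that $\Gamma\ge m$. For every $\eta>0$ and any choice of partitions, the iteration (3) satisfies*

$$
\sqrt{\Lambda_T}\le\sqrt2\,c_\kappa\left[\frac\Delta\eta+\Gamma\big(\sqrt{2m}\,G+mL\eta\big)\Big(1+\ln\frac{\delta_{m,T}}{\delta_{1,1}}\Big)\right]. \tag{5}
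$$

### 4.2 The Acceptance Test Bounds the Energy from Below

With a small step size, gradients that are large at the start of an epoch remain large during it.

**Lemma 4.2.** *Suppose that items 2 and 4 of Assumption 1 hold and that $0<\eta\le c_\sigma^2/(16nLG)$. If epoch $t$ passes the test (2), then $\lambda_t\ge b^2$ and $b\le G$.*

The left side of (5) is therefore at least $b\sqrt T$, and its right side is $O(1+\ln T)$. Multiplying by $G/(b\sqrt T)$ produces the claimed rate.

## 5 SHAdaGrad Satisfies the $\tilde O(T^{-1/2})$ Bound

We now state the algorithm and the main result. All proofs are in the appendices.

> **Algorithm 1: SHAdaGrad [1].** Input: $x_1^1,\eta,m,\Gamma$. For $t=1,\dots,T$:
>
> 1. Draw uniformly random partitions until one satisfies (2).
> 2. Perform the update (3) for $i=1,\dots,m$.
> 3. Set $x_1^{t+1}=x_{m+1}^t$.

**Theorem 5.1.** *Let $\Gamma\ge m$ and $0<\eta\le c_\sigma^2/(16nLG)$. Every run of $T\ge1$ epochs of Algorithm 1 for which Assumptions 1 and 2 hold satisfies*

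$$
\mathbb E_\tau\|\nabla f(x_1^\tau)\|\ \le\ G\ \le\ \frac{C_0}{\eta\sqrt T}+\frac{C_1}{\sqrt T}+\frac{C_4\ln T}{\sqrt T}, \tag{6}
$$

*where*

$$
C_0=\frac{6c_\kappa G\Delta}{c_\sigma}\sqrt{\frac nm},\qquad
C_1=\frac{7G^2\sqrt{c_\kappa n}}{c_\sigma},\qquad
C_4=\frac{28c_\kappa G^2\,\Gamma\sqrt n}{c_\sigma}.
$$

The bound in [1] has the further terms $(C_2\eta+C_3\eta^2+C_5\eta\ln T)/\sqrt T$. Thus (6) proves that theorem with $C_2=C_3=C_5=0$. Each remaining constant is smaller than its counterpart in [1] by a factor of at least $7\sqrt d$, as Appendix C verifies. Since (6) holds run by run, it also holds after averaging over the shuffles.

**Corollary 5.2.** *In Theorem 5.1, take $m=\Gamma=n$ and $\eta=c_\sigma^2/(16nLG)$, and regard $\Delta,L,G,c_\sigma,c_\kappa$ as constants. The right side of (6) is at most $\epsilon$ for some $T=\tilde O(n^3\epsilon^{-2})$. Running that many epochs takes $\tilde O(n^4\epsilon^{-2})$ gradient evaluations.*

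This recovers the orders in Corollary 5.2 of [1] without the factor $d$.

## 6 Validity of the Additional Assumption

The second inequality in (6) limits what the theorem can say. While its hypotheses hold, neither our right-hand side nor the larger one in [1] certifies a tolerance $\epsilon<G$. That inequality also fails for large $T$, which has the following consequence.

**Corollary 6.1.** *Fix a problem satisfying Assumption 1, and fix $\eta,\Gamma$ as in Theorem 5.1. On any run of Algorithm 1, a constant $c_\kappa$ for which Assumption 2 holds through epoch $T$ must be $\Omega(\sqrt T/\ln T)$. In particular, no fixed $c_\kappa$ is valid for all epochs.*

This is an asymptotic statement, so it does not conflict with the 200-epoch experiments in [1]. The obstruction comes from the lower bound in Lemma 4.2. Lemma 4.1 does not use that bound, and by itself it gives a convergence result.

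**Corollary 6.2.** *Run (3) with any $\eta>0$ and any partitions, without the acceptance test. Under the hypotheses of Lemma 4.1,*

$$
\sum_{t=1}^T\|\nabla f(x_1^t)\|^2\le K
\qquad\text{and}\qquad
\mathbb E_\tau\|\nabla f(x_1^\tau)\|\le\sqrt{\frac{K(1+\ln T)}{T}},
$$

*where $K$ depends only on $\Delta,L,G,c_\kappa,m,\Gamma,\eta$ and $\delta_{1,1}$.*

Appendix C gives a logistic regression problem for which these hypotheses hold for every $T$ with a single $c_\kappa$.

## 7 Conclusion

The convergence theorem for SHAdaGrad follows from an upper and a lower bound on the accumulated gradient energy. The upper bound rests on the growth condition implied by Assumption 2, and it holds for every ordering of the data. The lower bound comes from the acceptance test and confines the theorem to a bounded number of epochs. Dropping the test and the variance lower bound preserves the rate and removes this restriction.

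## A Existing Lemmas

**Lemma A.1** (see [9, Chapter X]). *Symmetric positive semidefinite matrices satisfy $\|X-Y\|^2\le\|X^2-Y^2\|$.*

*Proof.* Take a unit vector $v$ with $(X-Y)v=\mu v$ and $|\mu|=\|X-Y\|$. Since $X^2-Y^2=X(X-Y)+(X-Y)Y$,
$$
|v^\top(X^2-Y^2)v|=|\mu|\,v^\top(X+Y)v\ge|\mu|\,|v^\top(X-Y)v|=\mu^2. \qquad\square
$$

**Lemma A.2** (see [4]). *Let $a_1>0$ and $a_2,\dots,a_N\ge0$ have partial sums $D_k$. Then $\sum_k a_k/D_k\le1+\ln(D_N/D_1)$.*

*Proof.* The first term equals $1$. For $k\ge2$, we have $a_k/D_k=1-D_{k-1}/D_k\le\ln(D_k/D_{k-1})$. $\square$

## B Important Lemmas

Both proofs work within one epoch $t$, whose index we omit where possible. Put

$$
A_i=\mathbf G_{i,t}^{1/2},\qquad A=A_m,\qquad u_i=x_{i+1}-x_i=-\eta A_i^{-1}g_i,
$$
$$
\ell=\sum_{i=1}^m\|u_i\|,\qquad q_t=\sum_{i=1}^m\frac{\|g_i\|^2}{\delta_{i,t}} .
$$

**Proof of Lemma 4.1.** From (3) we have

$$
\|A_i^{-1}\|^2\le\frac{\Gamma}{\delta_{i,t}},\qquad
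\|A\|^2\le\sum_{r=1}^t\Big(\lambda_r+\frac{S_r}\Gamma\Big)\overset{①}{\le}2\Lambda_T,\qquad
\|A-A_i\|^2\overset{②}{\le}\|\mathbf G_{m,t}-\mathbf G_{i,t}\|\le2S_t,
$$

where ① uses (4) and $\Gamma\ge m$, and ② is Lemma A.1. By Cauchy–Schwarz and the inequality $S_t/\delta_{m,t}\le q_t$, it follows that

$$
\ell\le\eta\sqrt{m\Gamma q_t},\qquad \|A^{-1}(A-A_i)\|\le\sqrt{2\Gamma q_t}. \tag{7}
$$

Since $\sum_iA_iu_i=-\eta ms_t$, the displacement over the epoch is

$$
x_{m+1}-x_1=-\eta mA^{-1}s_t+\sum_{i=1}^mA^{-1}(A-A_i)u_i. \tag{8}
$$

The convex hull of $x_1,\dots,x_{m+1}$ has diameter at most $\ell$. Hence every point $\xi$ in it satisfies

$$
\|\nabla f(\xi)-s_t\|\le\frac1m\sum_{i=1}^m\|\nabla f_{\mathbb B_i}(\xi)-\nabla f_{\mathbb B_i}(x_i)\|\le L\ell. \tag{9}
$$

We obtain

$$
\begin{aligned}
f(x_{m+1})-f(x_1)
&\overset{①}{\le} s_t^\top(x_{m+1}-x_1)+L\ell^2\\
&\overset{②}{\le}-\frac{\eta m\|s_t\|^2}{\sqrt{2\Lambda_T}}+G\sqrt{2\Gamma q_t}\;\ell+L\ell^2\\
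&\overset{③}{\le}-\frac{\eta\lambda_t}{c_\kappa\sqrt{2\Lambda_T}}+\eta\Gamma\big(\sqrt{2m}\,G+mL\eta\big)q_t .
\end{aligned}
$$

Here ① is the mean value theorem together with (9). Step ② uses (8), (7), $\|A\|\le\sqrt{2\Lambda_T}$ and $\|s_t\|\le G$. Step ③ uses (4) and (7).

Sum over $t=1,\dots,T$. The left side telescopes to at least $-\Delta$, and the $\lambda_t$ sum to $\Lambda_T$. Lemma A.2 gives $\sum_tq_t\le1+\ln(\delta_{m,T}/\delta_{1,1})$. Rearranging yields (5). $\square$

**Proof of Lemma 4.2.** From $g_ig_i^\top\preceq A_i^2$ we get $(A_i^{-1}g_i)(A_i^{-1}g_i)^\top\preceq\mathbf I$, so $\|u_i\|\le\eta$. The vectors $g_i$ and $\nabla f_{\mathbb B_i}(x_1)$ thus differ by at most $L\eta(i-1)$, and each has norm at most $G$. Their squared norms therefore differ by at most $2GL\eta(i-1)$. Summing over $i$, and using (2) and $\eta\le b^2/(mLG)$, gives

$$
S_t\ge2mb^2-GL\eta m^2\ge mb^2 .
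$$

Both claims follow, because $S_t\le m\lambda_t$ and $S_t\le mG^2$. $\square$

## C Convergence Rate of SHAdaGrad

**Proof of Theorem 5.1.** The first inequality in (6) follows from item 4 of Assumption 1. It remains to show that

$$
G\sqrt T\le C_0/\eta+C_1+C_4\ln T. \tag{10}
$$

Put $T_0=e\,c_\kappa mG^2/b^2$. If $T\le T_0$, then $G\sqrt T\le4\sqrt e\,G^2\sqrt{c_\kappa n}/c_\sigma\le C_1$, so (10) holds.

Now let $T>T_0$. Lemma 4.2 and (4) give $\Lambda_T\ge Tb^2$ and $\delta_{1,1}\ge b^2/c_\kappa$. Since $\delta_{m,T}\le TmG^2$,

$$
1+\ln(\delta_{m,T}/\delta_{1,1})\le\ln(TT_0)\le2\ln T .
$$

Also $mL\eta\le b^2/G\le G$. Lemma 4.1 therefore yields

$$
b\sqrt T\le\sqrt2\,c_\kappa\Big[\frac\Delta\eta+2(1+\sqrt2)\,\Gamma\sqrt m\,G\ln T\Big].
$$

Multiply by $G/b=4G\sqrt{n/m}/c_\sigma$. As $4\sqrt2<6$ and $8\sqrt2(1+\sqrt2)<28$, this gives (10). $\square$

The proof of the main theorem is now complete. The rest of this appendix concerns its consequences.

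**Comparison of the constants.** The constants in the proof of [1, Theorem D.4] that correspond to ours are

$$
C_0^*=\frac{48c_\kappa G\Delta\sqrt{nd\Gamma}}{c_\sigma m},\qquad
C_1^*=\frac{72\sqrt2\,c_\kappa G^2\sqrt{nmd\Gamma}}{c_\sigma},\qquad
C_4^*=\frac{2304\sqrt2\,c_\kappa G^4\sqrt d}{c_\sigma^3}\Big(\frac{n\Gamma}m\Big)^{3/2}.
$$

In $C_0^*$ we have replaced $f(x_1^1)-f(x_{m+1}^T)$ by $\Delta$, as [1, Corollary D.5] does, so that it is independent of $T$. Then

$$
\frac{C_0^*}{C_0}=8\sqrt{\frac{d\Gamma}m},\qquad
\frac{C_1^*}{C_1}=\frac{72\sqrt2}7\sqrt{c_\kappa md\Gamma},\qquad
\frac{C_4^*}{C_4}=\frac{36\sqrt2}7\,\frac{G^2}{b^2}\sqrt{\frac{d\Gamma}m}.
$$

Each ratio is at least $7\sqrt d$, because $\Gamma\ge m$, $c_\kappa\ge1$ and $b\le G$.

**Termination of the reshuffling loop.** Let $m\ge2$. As in [1], item 3 of Assumption 1 and the variance formula for sampling without replacement show that the left side of (2) has mean at least
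$$c_\sigma^2\,\frac{m(m-1)}{n-1}\ge \frac{c_\sigma^2m^2}{2n}.$$
Some partition therefore passes, and the loop ends almost surely. For $m=1$ the loop need not end, and Theorem 5.1 applies to the epochs that are completed.

**Proof of Corollary 5.2.** With these parameters, $C_0/\eta=O(n)$, $C_1=O(n^{1/2})$ and $C_4=O(n^{3/2})$, which gives the bound on $T$. For $m=n$, the left side of (2) equals $\sum_k\|\nabla f_k(x_1^t)\|^2\ge nc_\sigma^2$. The first shuffle is thus always accepted, and an epoch costs at most $2n$ gradient evaluations. $\square$

**Proof of Corollary 6.1.** Since $c_\kappa\ge1$, the right side of (10) is at most $Cc_\kappa(1+\ln T)$, with $C$ independent of $c_\kappa$ and $T$. $\square$

**Proof of Corollary 6.2.** By (4), $\delta_{m,T}\le m\Lambda_T$. Thus (5) bounds $\sqrt{\Lambda_T}$ by an affine function of $\ln\Lambda_T$ whose coefficients depend only on the listed quantities. Hence $\Lambda_T$ is bounded in terms of those quantities, and by Lemma A.2 so is $\sum_tq_t$. From (9) with $\xi=x_1^t$, together with (4) and (7),

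$$
\|\nabla f(x_1^t)\|^2\le\frac{2\lambda_t}m+2L^2\eta^2m\Gamma q_t .
$$

Summing over $t$ proves the first claim. The second follows from Cauchy–Schwarz, using $\sum_{t\le T}t^{-1}\le1+\ln T$ and $\sum_{t\le T}t^{-1/2}\ge\sqrt T$. $\square$

**An example for Corollary 6.2.** Take $m=n\le d$, $f_k(x)=\ln(1+e^{-x[k]})$ and $x_1^1=0$, where $x[k]$ is the $k$-th coordinate. Items 1, 2 and 4 of Assumption 1 hold. Below, $\asymp$ hides positive constants that depend only on $n,\Gamma,\eta$.

The matrices $\mathbf G_{i,t}$ are diagonal. For $k\le n$, the coordinate $z=x[k]\ge0$ changes once per epoch, say at step $i$, to
$$z^+=z+\frac{\alpha}{1+e^z},\qquad \alpha\asymp\delta_{i,t}^{-1/2}.$$
We have $\delta_{1,1}=1/4$ and $\|g_{i,t}\|^2\le1/4$, so $\delta_{i,t}\le\delta_{m,t}\le n\delta_{i,t}$. Hence $\alpha\asymp\delta_{m,t}^{-1/2}\le2$. Since $\alpha/2\le e^{z^+}-e^z\le\alpha e^\alpha$, it follows that

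$$
1+e^{x_1^t[k]}\asymp1+\sum_{r<t}\delta_{m,r}^{-1/2}\qquad\text{for all }k\le n\text{ and all }t .
$$

The columns of $\mathbf H_t$ are orthogonal and have lengths $(1+e^{x_1^t[k]})^{-1}$, which are comparable uniformly in $t$. Assumption 2 therefore holds for every $T$ with a single $c_\kappa$.
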